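\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\VEC}{\mathrm{VEC}}
\newcommand{\rs}{r_{\mathrm{sdp}}}
\newcommand{\rt}{r_{\mathrm{true}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Stability-certified reinforcement learning under latency:\\
A converse for linear plants via Grothendieck's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

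\begin{document}
\maketitle

\begin{abstract}
Jin and Lavaei gave a semidefinite program that certifies a finite $L_2$ gain for all time-varying policies with bounded partial derivatives. They established necessity only for a surrogate class of dynamic operators. We prove a converse for the memoryless policies themselves, when the plant is linear and stable and the learned part of the policy observes the state with latency at least $D>0$. The true margin, for stability or for a prescribed gain, is at most $K_G(1+\theta)(1+1/\theta)^\theta$ times the certified margin. Here $K_G<1.783$ is Grothendieck's constant, $\theta=\tau/D$, and $\tau$ is a plant-dependent time constant determined by the program. The numbers of states and actions do not otherwise enter. For an unknown common latency of arbitrary size the factor is $K_G$. This constant is best possible, and under the Unique Games Conjecture no polynomial-time algorithm achieves a smaller one. The proof builds a random policy by resampling a Grothendieck rounding at Poisson times.
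\end{abstract}

\noindent\textbf{Key words.} Reinforcement learning, robust control, time delay, semidefinite relaxation, Grothendieck's inequality

\smallskip
\noindent\textbf{AMS subject classifications.} 93D09, 93D25, 90C22, 68T05

\section{Introduction}\label{sec:intro}

A policy that is trained on a physical system keeps changing while it is in the loop, so a stability guarantee has to cover a whole class of policies. Jin and Lavaei \cite{JL} describe this class by bounds on partial derivatives and certify it with one semidefinite program (SDP). When the program is infeasible, the designer has to tighten the bounds and give up performance. It therefore matters whether infeasibility points to a policy that is actually dangerous.

We study this question for the loop of \cite{JL} with latency in the observations:
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot x(t)&=Ax(t)+B\big(w(t)+e(t)\big)+g_t(x(t)),\qquad x(t)=0\ \text{ for }t\le0,\\
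w_i(t)&=\pi_{t,i}\big(x_1(t-D_{i1}),\dots,x_{n_s}(t-D_{in_s})\big).
\end{aligned}
\end{equation}
Here $x(t)\in\R^{n_s}$ is the state, $w(t)\in\R^{n_a}$ is the action, $e$ is the exploration signal, and $g_t$ is the nonlinear part of the plant. The latencies $D_{ij}\ge0$ are constant, and they are all zero in \cite{JL}. For a nonzero matrix of bounds $\xi_{ij}\ge0$, let
\[
\mathcal P(\xi)=\big\{\pi\in C^1(\R^{n_s};\R^{n_a})\ :\ \pi(0)=0,\ \ |\partial_j\pi_i(y)|\le\xi_{ij}\ \text{ for all }i,j,y\big\}.
\]
Asymmetric bounds reduce to this form when their midpoint gain is absorbed into $A$. In that case the midpoint gain is an undelayed nominal feedback, and the latency affects only the learned remainder.

A \emph{schedule} is a family $\pi_t\in\mathcal P(\xi)$ that is measurable in $t$. As in \cite{JL}, its rate of change is unrestricted. A schedule is \emph{linear} if $\pi_t(y)=K(t)y$. We write
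\[
D=\min\{D_{ij}:\xi_{ij}>0\},
\]
and call the latency \emph{common} if all $D_{ij}$ equal $D$. The Euclidean norm is $|\cdot|$, the norm of $L_2[0,T]$ is $\|\cdot\|_T$, and the norm of $L_2(\R)$ is $\|\cdot\|$.

\begin{definition}[Gain and margins]\label{def:margins}
The \emph{gain} of a schedule is the least $c\in[0,\infty]$ such that $\|x\|_T\le c\|e\|_T$ for all $T$ and $e$. For $g_t=0$ and given latencies, $\Gamma(A,B,\xi)$ is the supremum of the gain over all schedules. Let $\SDP(A,B,\xi,\gamma)$ be the program of \cite{JL} at gain level $\gamma$, recalled in Section~\ref{sec:program}. Feasibility at $\gamma=\infty$ means feasibility at some finite level. For a fixed $\gamma\in(0,\infty]$, the \emph{true} and \emph{certified margins} are
\[
\rt=\sup\{r>0:\Gamma(A,rB,\xi)<\gamma\},\qquad
\rs=\sup\{r>0:\SDP(A,rB,\xi,\gamma)\text{ is feasible}\}.
\]
\end{definition}

Since $\Gamma(A,rB,\xi)=r\,\Gamma(A,B,r\xi)$, the margins for $\gamma=\infty$ measure how far the gradient bounds can be enlarged. Let $\rs(\alpha)$ be the certified margin with $A+\alpha I$ in place of $A$. When $\rs<\infty$, define the \emph{time constant}
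\begin{equation}\label{eq:tau}
\tau=\inf\Big\{\frac1\alpha\log\frac{\rs(0)}{\rs(\alpha)}\ :\ \alpha>0,\ A+\alpha I\text{ Hurwitz}\Big\}.
\end{equation}
For example, $\tau\le(\log2)/\alpha$ if shifting the poles by $\alpha$ at most halves the certified margin. Let $K_G$ be the real Grothendieck constant, and put
\[
F(\theta)=(1+\theta)(1+1/\theta)^\theta\le\ee(1+\theta),\qquad F(0)=F(0^+)=1 .
\]

\begin{theorem}[Main result]\label{thm:main}
Let $A$ be Hurwitz.
\begin{enumerate}
\item[(a)] Suppose that the program \eqref{eq:sdp} is feasible at a finite level $\gamma$ and that $g_t$ satisfies the constraint \eqref{eq:iqc} used in it. Then every schedule has gain less than $\gamma$, for all latencies $D_{ij}\ge0$.
\item[(b)] Let $g_t=0$, $\gamma\in(0,\infty]$ and $\rs<\infty$. If $D>0$, then
\[
\rs\ \le\ \rt\ \le\ K_G\,F(\tau/D)\,\rs .
\]
\item[(c)] Let $g_t=0$ and $\gamma\in(0,\infty]$, and let $r_\infty$ be the infimum of $\rt$ over all common latencies $D\ge0$. Then
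\[
\rs\ \le\ r_\infty\ \le\ K_G\,\rs .
\]
\end{enumerate}
Neither (b) nor (c) holds for all plants with a constant smaller than $K_G$.
\end{theorem}

Part (a) contains the main theorem of \cite{JL} and follows by a standard argument. The contribution is the converse in (b) and (c), with its sharp constant. The factor in (b) is below $7.2$ when $D\ge\tau$, and below $2.5$ when $D\ge10\tau$. Beyond the upper bound, a single smooth linear schedule violates the gain requirement. So does a single time-invariant policy, if gain is measured incrementally (Lemma~\ref{lem:worst}). Part (b) gives no bound at $D=0$, and we do not claim that its growth in $\tau/D$ is optimal.

Section~\ref{sec:prelim} recalls the program, Grothendieck's inequality and earlier work. Section~\ref{sec:main} proves the bounds. Section~\ref{sec:examples} gives the examples that show sharpness and hardness, and Section~\ref{sec:concl} concludes.

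\section{Preliminary}\label{sec:prelim}

\subsection{The stability certificate}\label{sec:program}

Let $v=g_t(x)$. A stable linear filter with state $\psi$, $\psi(0)=0$, maps $(x,v)$ to a signal $z$. The nonlinear part is assumed to satisfy the hard integral quadratic constraint
\begin{equation}\label{eq:iqc}
\int_0^Tz^\top M_gz\,dt\ge0\qquad\text{for all }T\ge0 .
\end{equation}
Introduce a variable $q_{ij}$ for each pair $(i,j)$, and let $(Wq)_i=\sum_jq_{ij}$. Put $\chi=(x,\psi)$. Let $\dot\chi$ stand for the linear function of $(\chi,q,v,e)$ given by $\dot x=Ax+B(Wq+e)+v$ and the filter equation. The program of \cite{JL} asks for $P\succeq0$ and $\lambda_{ij}\ge0$ such that
\begin{equation}\label{eq:sdp}
2\chi^\top P\dot\chi+z^\top M_gz+\sum_{i,j}\lambda_{ij}\big(\xi_{ij}^2x_j^2-q_{ij}^2\big)+\frac1\gamma|x|^2-\gamma|e|^2<0
\end{equation}
for all $(\chi,q,v,e)\ne0$. For derivative intervals with midpoints $c_{ij}$, the constraint in \cite{JL} is $\xi_{ij}^2x_j^2-(q_{ij}-c_{ij}x_j)^2\ge0$. Taking $q_{ij}-c_{ij}x_j$ as the new variable gives the form above. When $g_t=0$ we delete $\psi,v,z$ and call the result $\SDP(A,B,\xi,\gamma)$.

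We use the strict bounded real lemma, a case of the Kalman--Yakubovich--Popov lemma \cite{Ra}. For Hurwitz $A_0$, it says that $\sup_\omega\|C_0(\ii\omega I-A_0)^{-1}B_0\|<1$ if and only if the form $2x^\top P(A_0x+B_0u)+|C_0x|^2-|u|^2$ is negative definite for some $P\succeq0$. Matrix norms are spectral norms.

\subsection{Grothendieck's inequality}

The constant $K_G$ is the least number such that
\begin{equation}\label{eq:groth}
\sum_{i,j}H_{ji}\langle \mathbf p_j,\mathbf f_i\rangle\ \le\ K_G\max_{|p_j|\le1,\ |f_i|\le1}\ \sum_{i,j}H_{ji}\,p_jf_i
\end{equation}
for every finite real matrix $H$ and all vectors $\mathbf f_i,\mathbf p_j$ in the unit ball of a real Hilbert space. The maximum is over real scalars. It is known that $1.676<K_G<1.783$; see \cite{Pi}.

\subsection{Related work}

For a linear plant, \eqref{eq:sdp} is a small-gain test with constant diagonal scalings. Such tests are exact when every link may be an arbitrary energy-bounded operator with memory \cite{Me,MT,Sh}. The necessity analysis of \cite{JL} concerns a surrogate of this kind, and our final separation step is the argument of those papers. It is also classical that scaled small-gain tests are insensitive to constant delays; see, for example, \cite{CL}.

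Less is known for memoryless uncertainty. Without delay, there are exact criteria in terms of Lyapunov functions of unrestricted complexity \cite{MP}. Ben-Tal and Nemirovski \cite{BN} proved a factor $\pi/2$ for interval uncertainty, but relative to the existence of a common quadratic Lyapunov function, not to stability. Megretski \cite{Me2} asked whether the circle criterion is tight up to a constant, and the matrix statement that would have implied this is false \cite{Ru}. For constant complex uncertainty, the gap to the scaling bound is unbounded \cite{Tr}.

Later certificates use the weights of a given network \cite{YSA} or complete classes of static multipliers \cite{Bi}. Kharitenko and Scherer \cite{KS} proved that the discrete-time O'Shea--Zames--Falb test is exact when the plant is replaced by arbitrarily many copies of itself. Kharitenko \cite{Kh} showed that it is not exact for one copy. Our key step, Lemma~\ref{lem:transfer}, passes from many copies to one at a controlled cost. We know of no earlier comparison of \eqref{eq:sdp} with the true margin of memoryless policies under latency.

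Several ideas are borrowed. Krivine \cite{Kr} showed that an operator between Banach lattices extends to Hilbert-valued functions at the price $K_G$. This is the static prototype of our converse and suggested it. The use of \eqref{eq:groth} to round a semidefinite program follows Alon and Naor \cite{AN}. Coefficients resampled at Poisson times are a standard way to obtain closed equations for the mean of a random linear system \cite{BF}. What we add is a way to combine these tools causally, using the latency to make each new sample independent of the observations that it multiplies.

\section{Main results}\label{sec:main}

We first extend the certificate to latency and identify the worst policies. We then write the certified margin as a scaled norm, construct the random policy, and derive the converse. Except in Proposition~\ref{prop:suff}, we take $g_t=0$.

\subsection{Certification under latency and worst-case policies}

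By the mean value theorem, every trajectory of \eqref{eq:loop} satisfies
\[
|w_i(t)|\le s_i(t):=\sum_j\xi_{ij}|x_j(t-D_{ij})| .
\]
Set $K_{ij}(t)=\xi_{ij}\sgn(x_j(t-D_{ij}))\,w_i(t)/s_i(t)$, with the value $0$ when $s_i(t)=0$. Then
\begin{equation}\label{eq:lin}
w_i(t)=\sum_jK_{ij}(t)\,x_j(t-D_{ij}),\qquad |K_{ij}(t)|\le\xi_{ij}.
\end{equation}
The same representation holds for the difference of two trajectories of one schedule.

\begin{proposition}\label{prop:suff}
Under the assumptions of Theorem~\ref{thm:main}(a), there is $\gamma'<\gamma$, independent of the schedule and the latencies, such that every solution on $[0,T]$ satisfies $\|x\|_T\le\gamma'\|e\|_T$.
\end{proposition}

\begin{proof}
Since \eqref{eq:sdp} is strict, it also holds at some level $\gamma'<\gamma$. Put $q_{ij}(t)=K_{ij}(t)x_j(t-D_{ij})$, so that $w=Wq$. Because $x$ vanishes at negative times, $\|q_{ij}\|_T\le\xi_{ij}\|x_j\|_T$. Integrate \eqref{eq:sdp} over $[0,T]$. The first term gives $\chi(T)^\top P\chi(T)\ge0$. The second gives a nonnegative number by \eqref{eq:iqc}, and so does the third by the bound on $q_{ij}$. Hence $\|x\|_T^2/\gamma'\le\gamma'\|e\|_T^2$.
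\end{proof}

The \emph{incremental gain} of a policy is the least $c$ such that $\|x-x'\|_T\le c\|e-e'\|_T$ for all $T$ and all pairs of trajectories. The link between incremental properties and time-varying gains in part (ii) below is a familiar one; compare \cite{KuS}.

\begin{lemma}\label{lem:worst}
For any $A$, not necessarily Hurwitz, the number $\Gamma=\Gamma(A,B,\xi)\in[0,\infty]$ equals
\begin{enumerate}
\item[(i)] the largest gain of a linear schedule with $K\in C^\infty$;
\item[(ii)] the largest incremental gain of a time-invariant $C^\infty$ policy in $\mathcal P(\xi)$.
\end{enumerate}
Both maxima are attained. In particular, $\Gamma<\infty$ if each smooth linear schedule has finite gain.
\end{lemma}

\begin{proof}
By \eqref{eq:lin}, $\Gamma$ is the supremum over measurable linear schedules, and it bounds every incremental gain.

(i) Take a trajectory $(K,e,x)$ on $[0,T]$. By cutting off and mollifying, approximate $K$ almost everywhere by smooth matrices $\tilde K$ that obey the same bounds and have compact support in $(0,T)$. The schedule $\tilde K$ produces the same $x$ under the exploration
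\[
\tilde e_i(t)=e_i(t)+\sum_j\big(K_{ij}(t)-\tilde K_{ij}(t)\big)x_j(t-D_{ij}),
\]
and $\tilde e\to e$ in $L_2[0,T]$. So there are smooth, compactly supported segments $K^k$ on $(0,T_k)$ and inputs $e^k$ with $\|x^k\|_{T_k}/\|e^k\|_{T_k}\to\Gamma$.

Concatenate these segments, separated by unit intervals on which $K=0$. If the exploration is zero until segment $k$ begins and is then a translate of $e^k$, the response on that segment is a translate of $x^k$. The resulting smooth schedule $K$ has gain $\Gamma$ and vanishes near $t=0$.

(ii) Let $J$ index the rows of $(sI-A)^{-1}B$ that are not identically zero. The other state coordinates vanish on every trajectory. For generic $\sigma>0$ and $u_0$, the vector $\zeta=(\sigma I-A)^{-1}Bu_0$ has $\zeta_j\ne0$ for all $j\in J$. It lies in the reachable subspace. Hence some total input $\bar u$, equal to $u_0\ee^{\sigma t}$ for $t\ge1$, produces a state $\bar x$ with $\bar x(t)=\zeta\ee^{\sigma t}$ for $t\ge1$.

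Let $t_0=1+\max D_{ij}$ and take $K$ from (i). For $j\in J$, define $\phi_{ij}$ by $\phi_{ij}(0)=0$ and
\[
\phi_{ij}'\big(\zeta_j\ee^{\sigma(t_0+t-D_{ij})}\big)=K_{ij}(t)\quad(t\ge0),\qquad \phi_{ij}'=0\ \text{ elsewhere}.
\]
Then $\pi_i(y)=\sum_{j\in J}\phi_{ij}(y_j)$ is a smooth member of $\mathcal P(\xi)$.

Let $(e,x)$ be a trajectory of $K$ with total input $u=w+e$, all extended by zero to negative times. The total input $\bar u+\delta u(\cdot-t_0)$ produces the state $\bar x+\delta x(\cdot-t_0)$. Subtracting the action of $\pi$ from this total input gives an exploration $e^\delta$ that generates this state in closed loop. By the definition of $\phi_{ij}'$ and dominated convergence, $(e^\delta-e^0)/\delta\to e(\cdot-t_0)$ in $L_2[0,t_0+T]$ as $\delta\to0$. So the incremental gain of $\pi$ is at least $\|x\|_T/\|e\|_T$, and therefore at least $\Gamma$.
\end{proof}

\subsection{Computation of the certified margin}

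Let $(\Xi x)_{ij}=\xi_{ij}x_j$. For an invertible diagonal matrix $\Lambda$ indexed by the pairs $(i,j)$, put
\[
M_\Lambda(s)=\begin{bmatrix}\Lambda\Xi\\ \gamma^{-1}I\end{bmatrix}(sI-A)^{-1}B\begin{bmatrix}W\Lambda^{-1}&I\end{bmatrix},
\qquad
\mu(\alpha)=\inf_{\Lambda\succ0}\ \sup_{\omega\in\R}\|M_\Lambda(\ii\omega-\alpha)\|,
\]
where $\infty^{-1}=0$. We consider only those $\alpha\in\R$ for which $A+\alpha I$ is Hurwitz.

\begin{lemma}\label{lem:mu}
The program $\SDP(A+\alpha I,rB,\xi,\gamma)$ is feasible if and only if $r\mu(\alpha)<1$. Thus $\rs(\alpha)=1/\mu(\alpha)$. If $A$ is Hurwitz and $\mu(0)>0$, then $0\le\tau<\infty$ and
\begin{equation}\label{eq:shift}
\mu(-\beta)\ge\ee^{-\beta\tau}\mu(0)\qquad\text{for all }\beta>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma<\infty$. Taking $x=0$ and $e=0$ in \eqref{eq:sdp} shows that all $\lambda_{ij}$ are positive. With $\Lambda=\diag(\sqrt{\lambda_{ij}/\gamma})$, the terms of \eqref{eq:sdp} that do not involve $P$ equal
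\[
\gamma\big(|\Lambda\Xi x|^2+\gamma^{-2}|x|^2-|\Lambda q|^2-|e|^2\big).
\]
The first claim is now the bounded real lemma with input $(\Lambda q,e)$. It extends to $\gamma=\infty$ because, for fixed $\Lambda$, the supremum over $\omega$ decreases to its value at $\gamma^{-1}=0$ as $\gamma\to\infty$.

The function $\mu$ is finite, and it is nondecreasing by the maximum principle. Hence $0\le\tau<\infty$. Fix $\alpha>0$ and positive diagonal matrices $\Lambda_0,\Lambda_1$. On the strip $0\le\operatorname{Re}\zeta\le1$, consider the bounded analytic function
\[
\Phi(\zeta)=M_{\Lambda(\zeta)}\big((1-\zeta)\beta-\zeta\alpha\big),\qquad \Lambda(\zeta)=\Lambda_0^{1-\zeta}\Lambda_1^{\zeta}.
\]
The matrices $\Lambda(\zeta)$ and $\Lambda(\operatorname{Re}\zeta)$ differ by a diagonal unitary factor, which does not affect $\|\Phi(\zeta)\|$. Apply Hadamard's three-lines theorem on $\operatorname{Re}\zeta=\beta/(\alpha+\beta)$, and take infima over $\Lambda_0,\Lambda_1$. This gives
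\[
\mu(0)\le\mu(-\beta)^{\alpha/(\alpha+\beta)}\mu(\alpha)^{\beta/(\alpha+\beta)},
\qquad\text{that is,}\qquad
\mu(-\beta)\ge\mu(0)\Big(\frac{\mu(0)}{\mu(\alpha)}\Big)^{\beta/\alpha}.
\]
Optimizing over $\alpha$ yields \eqref{eq:shift}.
\end{proof}

\subsection{Construction of a random policy}

We need the following exact rounding form of \eqref{eq:groth}.

\begin{lemma}\label{lem:round}
Let $H_{ji}\in L_1([0,\infty)\times[0,D))$ for $j\le n_s$ and $i\le n_a$. Let $\mathbf f_i$ on $[0,D)$ and $\mathbf p_j$ on $[0,\infty)$ be continuous functions into the unit ball of a real Hilbert space. Then there is a random tuple $Z=((f_i)_i,(p_j)_j)$ of Borel functions with values in $[-1,1]$ such that $Z$ takes finitely many values, $Z$ and $-Z$ have the same law, and
\begin{equation}\label{eq:round}
\E\iint H_{ji}(t,s)\,p_j(t)f_i(s)\,dt\,ds=\frac1{K_G}\iint H_{ji}(t,s)\,\langle\mathbf p_j(t),\mathbf f_i(s)\rangle\,dt\,ds
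\end{equation}
for all $i$ and $j$.
\end{lemma}

\begin{proof}
For a deterministic tuple $(f,p)$, let $N(f,p)$ be the matrix of the integrals on the left. Let $\mathcal N$ be the set of all such matrices, and let $\mathbf N$ be the matrix of the integrals on the right.

Approximate the kernels in $L_1$ by step functions on a finite product grid. This approximates $\mathbf N$, and it approximates $N(f,p)$ uniformly in $(f,p)$. For step kernels, $N(f,p)$ is a polynomial in finitely many integrals of $f$ and $p$. So $N$ is weak-$*$ continuous on the product of the unit balls of $L_\infty$. It follows that $\mathcal N$ is compact, and so is its convex hull.

Let $Y$ be any real $n_s\times n_a$ matrix. For step kernels, we may replace $\mathbf f_i$ and $\mathbf p_j$ by their averages over the grid intervals, which lie in the unit ball. Applying \eqref{eq:groth} to the kernels $Y_{ji}H_{ji}$ gives
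\[
\langle Y,\mathbf N\rangle\le K_G\max_{N\in\mathcal N}\langle Y,N\rangle .
\]
By approximation this also holds for the original kernels. Hence no hyperplane separates $\mathbf N/K_G$ from the convex hull of $\mathcal N$, and $\mathbf N/K_G$ is a finite convex combination of matrices $N(f,p)$. Draw $(f,p)$ with these weights and multiply it by an independent uniform sign. The sign does not change $N(f,p)$.
\end{proof}

Write $G(t)=\ee^{At}B$ for the impulse response. For $\beta>0$, put
\begin{equation}\label{eq:kappa}
\kappa=\frac{1-\ee^{-\beta D}}{K_G}.
\end{equation}
The next lemma turns a gain bound for memoryless policies into an inequality that involves only the energies of signals. It does so for any number $d$ of copies of the plant $(A-\beta I,\kappa B)$.

\begin{lemma}\label{lem:transfer}
Let $D>0$ and $\beta>0$, let $A-\beta I$ be Hurwitz, and suppose that $\Gamma=\Gamma(A,B,\xi)<\infty$. For $d\ge1$ and $u_1,\dots,u_{n_a}\in L_2(\R;\R^d)$, define
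\begin{equation}\label{eq:copies}
x_j=\kappa\sum_i\int_0^\infty\ee^{-\beta t}G_{ji}(t)\,u_i(\cdot-t)\,dt .
\end{equation}
Then
\begin{equation}\label{eq:energy}
\sum_j\|x_j\|^2\ \le\ \Gamma^2\sum_i\Big(\|u_i\|-\sum_j\xi_{ij}\|x_j\|\Big)_+^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $a_i=\|u_i\|$, $b_j=\|x_j\|$ and $c_i=(a_i-\sum_j\xi_{ij}b_j)_+$. We must show that $|b|\le\Gamma|c|$. Choose $\vartheta_i\in[0,1]$ such that
\begin{equation}\label{eq:balance}
a_i=\vartheta_i\sum_j\xi_{ij}b_j+c_i .
\end{equation}

\emph{Step 1: rounding.} Apply Lemma~\ref{lem:round} in the Hilbert space $L_2(\R;\R^d)$ to
\[
H_{ji}(t,s)=\beta\ee^{-\beta t}G_{ji}(t-s)\mathbf 1_{\{t\ge s\}},\qquad
\mathbf f_i(s)=\frac{u_i(\cdot+s)}{a_i},\qquad
\mathbf p_j(t)=\frac{x_j(\cdot+t)}{b_j},
\]
where a fraction with zero denominator means zero. The kernels are integrable because $A-\beta I$ is Hurwitz. With the resulting tuple $Z$, define for $t\ge0$
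\[
\rho_{ji}(t)=\ee^{-\beta t}\int_0^D\beta\ee^{-\beta s}\,\E\big[p_j(s+t)f_i(s)\big]\,ds,
\qquad k_{ji}(t)=G_{ji}(t)\rho_{ji}(t).
\]
The matrix function $k$ is integrable, and $\int_0^\infty k_{ji}$ is the left side of \eqref{eq:round}. Also $\langle x_j(\cdot+s+t),u_i(\cdot+s)\rangle=\langle x_j,u_i(\cdot-t)\rangle$ for every $s$. Therefore \eqref{eq:round}--\eqref{eq:copies} give
\begin{equation}\label{eq:dc}
\sum_ia_i\int_0^\infty k_{ji}(t)\,dt
=\frac{1-\ee^{-\beta D}}{K_G}\Big\langle\frac{x_j}{b_j},\ \sum_i\int_0^\infty\ee^{-\beta t}G_{ji}(t)u_i(\cdot-t)\,dt\Big\rangle=b_j .
\end{equation}

\emph{Step 2: resampling.} Take a Poisson process of rate $\beta$ on $\R$, and attach to each point an independent copy of $Z$, called its mark. Let $\mathcal F_t$ be the $\sigma$-field generated by the marked points in $(-\infty,t]$. Let $\ell(t)$ be the time elapsed since the last point in $(-\infty,t]$, and let $(f^t,p^t)$ be the mark of that point. Define adapted processes with values in $[-1,1]$ by
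\[
\eta_j(t)=p_j^t(\ell(t)),\qquad
\varepsilon_i(t)=\begin{cases}f_i^t(\ell(t))&\text{if }\ell(t)<D,\\0&\text{otherwise.}\end{cases}
\]
We claim that for $s\le t$,
\begin{equation}\label{eq:indep}
\eta_j(t)\varepsilon_i(s)\ \text{ is independent of }\mathcal F_{s-D},
\qquad \E\big[\eta_j(t)\varepsilon_i(s)\big]=\rho_{ji}(t-s).
\end{equation}
If $(s-D,s]$ contains no point, the product is zero. If it contains a point, both factors are determined by the marked points in $(s-D,t]$. The product is thus a function of those marked points alone, which proves independence.

To compute the mean, condition on the locations of the points. If $(s,t]$ contains a point, the two factors use independent symmetric marks, and the conditional mean is zero. The event that $(s,t]$ contains no point has probability $\ee^{-\beta(t-s)}$ and is independent of $\mathcal F_s$. On this event the two factors use the same mark, and $\ell(t)=\ell(s)+t-s$. Finally, $\ell(s)$ is exponential with rate $\beta$ and independent of that mark. This proves \eqref{eq:indep}.

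\emph{Step 3: the policy.} Define deterministic functions
\[
\bar m(t)=\int_0^{\max(t,0)}k(s)\,a\,ds,\qquad
h_i(t)=a_i-\vartheta_i\sum_j\xi_{ij}\bar m_j(t-D_{ij}).
\]
By \eqref{eq:dc} and \eqref{eq:balance}, $\bar m(t)\to b$ and $h(t)\to c$ as $t\to\infty$. Run the loop \eqref{eq:loop} for the plant $(A,B)$ with
\begin{equation}\label{eq:policy}
K_{ij}(t)=\vartheta_i\,\xi_{ij}\,\varepsilon_i(t)\,\eta_j(t-D_{ij}),\qquad e_i(t)=\varepsilon_i(t)\,h_i(t).
\end{equation}
Almost every realization of $K$ is a linear schedule. Call the state $X$. Solving on successive intervals of length $D$ shows that $X$ is jointly measurable, adapted, and bounded by a deterministic constant on each bounded time interval.

\emph{Step 4: the mean equation.} The $i$th total input at time $s$ is $\varepsilon_i(s)V_i(s)$, where
\[
V_i(s)=h_i(s)+\vartheta_i\sum_l\xi_{il}\,\eta_l(s-D_{il})X_l(s-D_{il}).
\]
Since $D_{il}\ge D$ whenever $\xi_{il}>0$, the variable $V_i(s)$ is $\mathcal F_{s-D}$-measurable. Put $m_j(t)=\E[\eta_j(t)X_j(t)]$. Variation of constants, Fubini's theorem and \eqref{eq:indep} give, for $t\ge0$,
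\begin{align*}
m_j(t)&=\sum_i\int_0^tG_{ji}(t-s)\,\E\big[\eta_j(t)\varepsilon_i(s)V_i(s)\big]\,ds\\
&=\sum_i\int_0^tk_{ji}(t-s)\Big(h_i(s)+\vartheta_i\sum_l\xi_{il}\,m_l(s-D_{il})\Big)\,ds .
\end{align*}
By the choice of $h$, the function $\bar m$ solves the same equation. Both functions vanish for $t\le0$. Induction over intervals of length $D$ therefore gives $m=\bar m$.

\emph{Step 5: the gain.} We have $m_j(t)^2\le\E X_j(t)^2$, and almost surely $\|X\|_T\le\Gamma\|e\|_T\le\Gamma\|h\|_T$. Hence $\|\bar m\|_T^2\le\Gamma^2\|h\|_T^2$. Dividing by $T$ and letting $T\to\infty$ gives $|b|^2\le\Gamma^2|c|^2$.
\end{proof}

\subsection{Conservatism of the certificate}

\begin{theorem}\label{thm:converse}
Let $g_t=0$, $D>0$ and $\beta>0$. Let $A-\beta I$ be Hurwitz, and let $\kappa$ be given by \eqref{eq:kappa}. If $\Gamma(A,B,\xi)<\gamma\le\infty$, then $\SDP(A-\beta I,\kappa B,\xi,\gamma)$ is feasible.
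\end{theorem}

\begin{proof}
We may assume that $\gamma$ is finite. For $d\ge1$ and signals $q_{ij},e_i\in L_2(\R;\R^d)$, define $x$ by \eqref{eq:copies} with $u_i=\sum_jq_{ij}+e_i$. Let $\mathcal C$ be the set of all vectors
\[
\Big(\gamma^{-1}\|x\|^2-\gamma\|e\|^2,\ \ \big(\xi_{ij}^2\|x_j\|^2-\|q_{ij}\|^2\big)_{i,j}\Big)
\]
obtained with $\|q\|^2+\|e\|^2=1$, as $d$ varies. This set is bounded. It is also convex: stacking two families of signals with weights $\sqrt{\nu}$ and $\sqrt{1-\nu}$ produces the corresponding convex combination.

We claim that $\overline{\mathcal C}$ does not meet the nonnegative orthant. Otherwise, some sequence of normalized signals satisfies
\[
\gamma\|e\|\le\|x\|+o(1),\qquad \|q_{ij}\|\le\xi_{ij}\|x_j\|+o(1).
\]
Then $\|u_i\|-\sum_j\xi_{ij}\|x_j\|\le\|e_i\|+o(1)$, and \eqref{eq:energy} gives $\|x\|\le\Gamma\|e\|+o(1)$. Since $\Gamma<\gamma$, we get in turn $\|e\|\to0$, $\|x\|\to0$ and $\|q\|\to0$. This contradicts the normalization.

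Strict separation now gives a nonnegative vector $(\lambda_0,(\lambda_{ij}))$ whose inner product with every element of $\mathcal C$ is at most a fixed negative number. As $\mathcal C$ is bounded, we may perturb this vector to make all its entries positive, and then scale it so that $\lambda_0=1$. For $d=1$ we obtain $\delta>0$ such that
\[
\sum_{i,j}\lambda_{ij}\big(\xi_{ij}^2\|x_j\|^2-\|q_{ij}\|^2\big)+\gamma^{-1}\|x\|^2-\gamma\|e\|^2\le-\delta\big(\|q\|^2+\|e\|^2\big)
\]
for all $q,e\in L_2$. By Plancherel's theorem, this says that $\kappa\sup_\omega\|M_\Lambda(\ii\omega+\beta)\|<1$ for $\Lambda=\diag(\sqrt{\lambda_{ij}/\gamma})$. Lemma~\ref{lem:mu} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:suff} gives (a) and the lower bounds in (b) and (c).

For (b), suppose that $\Gamma(A,rB,\xi)<\gamma$. Theorem~\ref{thm:converse} and Lemma~\ref{lem:mu} give $r\kappa\mu(-\beta)<1$ for every $\beta>0$. By \eqref{eq:shift},
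\[
r\le K_G\,\frac{\ee^{\beta\tau}}{1-\ee^{-\beta D}}\;\rs .
\]
If $\theta=\tau/D$ is positive, choose $\beta$ with $\ee^{-\beta D}=\theta/(1+\theta)$. The fraction then equals $F(\theta)$. If $\tau=0$, let $\beta\to\infty$.

The upper bound in (c) is trivial if $\rs=\infty$, and otherwise follows from (b) as $D\to\infty$. Sharpness is proved in Section~\ref{sec:lags}.
\end{proof}

The next consequence does not involve $\tau$. It shows that a loop that decays fast enough relative to its latency is certified with no reduction of the gradient bounds.

\begin{corollary}
Let $g_t=0$, let $A$ be Hurwitz, and let $D>0$ and $\alpha>0$. Suppose that for each smooth linear schedule there is $c<\infty$ with $\|\ee^{\alpha t}x\|_T\le c\|\ee^{\alpha t}e\|_T$ for all $T$ and $e$. Then
\[
\SDP\Big(A,B,\frac{\ee^{\alpha D}-1}{K_G}\,\xi,\infty\Big)\quad\text{is feasible.}
\]
In particular, $\SDP(A,B,\xi,\infty)$ is feasible if $\alpha D\ge\log(1+K_G)$, for which $\alpha D\ge1.03$ suffices.
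\end{corollary}

\begin{proof}
The weighted signals $\ee^{\alpha t}x$ and $\ee^{\alpha t}e$ solve \eqref{eq:loop} with the matrix $A+\alpha I$ and the gains $\ee^{\alpha D_{ij}}K_{ij}(t)$. By Lemma~\ref{lem:worst}(i), $\Gamma(A+\alpha I,B,\ee^{\alpha D}\xi)<\infty$. Theorem~\ref{thm:converse} with $\beta=\alpha$ shows that $\SDP(A,\kappa B,\ee^{\alpha D}\xi,\infty)$ is feasible. For $\gamma=\infty$, multiplying either $B$ or $\xi$ by a positive scalar multiplies $M_\Lambda$ by that scalar. Both claims now follow from Lemma~\ref{lem:mu} and $\kappa\ee^{\alpha D}=(\ee^{\alpha D}-1)/K_G$.
\end{proof}

There is also a version for finite-dimensional loops without delay. For a stable real rational scalar $\varphi$ with $|\varphi(\ii\omega)|=1$ for all $\omega$, call
\[
\dot x=Ax+B\,\varphi[w+e],\qquad w=\pi_t(x),
\]
the \emph{all-pass loop}. Here $\varphi[\cdot]$ denotes filtering, and all initial states are zero.

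\begin{corollary}
Let $A$ be Hurwitz and $\gamma<\infty$. If $\rs>1$, every all-pass loop has gain at most $\gamma$ under every schedule. Conversely, if all these gains are at most some $\Gamma_0<\gamma$, then $\rs\ge1/K_G$.
\end{corollary}

\begin{proof}
Filtering by $\varphi$ does not increase $\|\cdot\|_T$. The first claim therefore follows as in Proposition~\ref{prop:suff}, with $\varphi[q]$ and $\varphi[e]$ in place of $q$ and $e$.

For the converse, fix a common latency $D>0$ and let $\varphi_n(s)=\big(\frac{2n-sD}{2n+sD}\big)^n$. These functions converge to $\ee^{-sD}$ locally uniformly on the imaginary axis. The plant is strictly proper, so $\varphi_n(s)(sI-A)^{-1}B$ converges to $\ee^{-sD}(sI-A)^{-1}B$ uniformly on that axis.

Take a trajectory $(K,e,x)$ of \eqref{eq:loop} with total input $u$. By causality we may assume that $e=0$ after time $T$. Let $y_n$ be the response of the plant to $\varphi_n[u]$. It is a trajectory of the all-pass loop with exploration $e_n=u-Ky_n$. In $L_2[0,T+D]$ we have $y_n\to x(\cdot-D)$ and $e_n\to e$. Hence $\|x\|_T\le\Gamma_0\|e\|_T$. Thus $\rt\ge1$ for every common $D>0$. If $\rs<\infty$, let $D\to\infty$ in Theorem~\ref{thm:main}(b) to get $\rs\ge1/K_G$.
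\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Networks of first-order lags}\label{sec:lags}

Take $A=-I$, any $B\ne0$, all $\xi_{ij}=1$, and $\gamma=\infty$. Define
\[
\OPT=\max_{|u|_\infty\le1}|Bu|_1,\qquad
\VEC=\max_{|\mathbf u_i|\le1}\ \sum_j\Big|\sum_iB_{ji}\mathbf u_i\Big|,
\]
where $\mathbf u_1,\dots,\mathbf u_{n_a}\in\R^{n_a}$. By the definition of $K_G$, the supremum of $\VEC/\OPT$ over all matrices $B$ is $K_G$. The role of $\OPT$ in interval robustness problems goes back to Poljak and Rohn \cite{PR}.

\begin{proposition}\label{prop:lags}
For this plant, $\rt=1/\OPT$ for every common latency $D\ge0$. Moreover, $\rs\le1/\VEC$ and $\tau=1$.
\end{proposition}

\begin{proof}
For the plant $(-I,rB)$ we have $|w(t)|_\infty\le|x(t-D)|_1$, and therefore
\[
|x(t)|_1\le r\,\OPT\int_0^t\ee^{-(t-s)}\big(|x(s-D)|_1+|e(s)|\big)\,ds .
\]
If $r\,\OPT<1$, Young's inequality bounds the gain by $r\,\OPT/(1-r\,\OPT)$.

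If $r\,\OPT\ge1$, choose sign vectors $f,p$ with $p^\top Bf=\OPT$, and use the constant gain $K=fp^\top/(r\,\OPT)$. Then $y=p^\top x$ satisfies
\[
\dot y(t)=-y(t)+y(t-D)+r\,p^\top Be(t).
\]
The transfer function $1/(s+1-\ee^{-sD})$ has a pole at $0$, so the gain is infinite. This proves $\rt=1/\OPT$.

Next, let $r\,\VEC\ge1$ and take maximizing vectors $\mathbf u_i$. Put
\[
\mathbf x_j=r\sum_iB_{ji}\mathbf u_i,\qquad \mathbf q_{ij}=\frac{|\mathbf x_j|}{r\,\VEC}\,\mathbf u_i .
\]
Then $\sum_j\mathbf q_{ij}=\mathbf u_i$ and $|\mathbf q_{ij}|\le|\mathbf x_j|$. Insert each coordinate of these vectors into the left side of \eqref{eq:sdp}, with $e=0$, and add the results. The terms containing $P$ vanish because $-x+rBWq=0$. The remaining sum is positive, so the program is infeasible. Hence $\rs\le1/\VEC$.

Finally, $M_\Lambda(s)=M_\Lambda(0)/(s+1)$. Thus $\mu(\alpha)=\mu(0)/(1-\alpha)$, and \eqref{eq:tau} gives $\tau=1$.
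\end{proof}

So $\rt/\rs\ge\VEC/\OPT$ for every common latency, while $F(\tau/D)\to1$ as $D\to\infty$. Taking the supremum over $B$ proves the last assertion of Theorem~\ref{thm:main}. Already for $B=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ we have $\OPT=2$ and $\VEC=2\sqrt2$, so the ratio is at least $\sqrt2$.

\subsection{Limits of efficient certification}

Raghavendra and Steurer \cite{RS} proved that, under the Unique Games Conjecture, it is NP-hard to approximate $\OPT$ for a given rational matrix $B$ within any constant factor smaller than $K_G$. By Proposition~\ref{prop:lags}, the plants above have $r_\infty=1/\OPT$. This gives the following.

\begin{corollary}
Assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. Let $\gamma=\infty$ and $1\le C<K_G$. No polynomial-time algorithm returns, for all rational $(A,B,\xi)$ with $A$ Hurwitz, a number $\hat r$ such that $\hat r\le r_\infty\le C\hat r$.
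\end{corollary}

By Theorem~\ref{thm:main}(c), the value $\hat r=\rs$ satisfies these inequalities with $C=K_G$.

\section{Conclusions}\label{sec:concl}

For a stable linear plant with positive observation latency, the program of Jin and Lavaei determines the true margin of memoryless gradient-bounded policies up to the factor $K_GF(\tau/D)$. When the common latency is unknown and unbounded, its worst-case conservatism is exactly Grothendieck's constant. The proofs leave open the best dependence on $\tau/D$ for short latencies, and a converse in the presence of the nonlinear term $g_t$.

\end{document}
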